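# Connectivity-Dependent Generalization: A Direct Proof via Symmetry and the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Qian and Wang (2026) bound the downstream risk of a contrastive encoder by its InfoNCE loss, its connectivity loss and a remainder $\mathcal O(\sqrt{N/C}+m^{-1/2})$. Their proof constructs neighbors in a latent graph, counts hops across each class, and quotes a transfer theorem that rests on a Monte Carlo estimate. We give a proof that needs none of these steps. It consists of one identity and two one-line chains of elementary inequalities. The resulting bound has the same coefficients on both losses and a smaller remainder, which does not involve $N$ or $C$ and whose sampling error is $\mathcal O(1/m)$.

## 1. Introduction

Contrastive learning trains an encoder without labels, so its theory must connect the training loss to supervised risk. Sun et al. (2026), abbreviated SQW below, do this for an objective that holds positive pairs near a target distance $\eta$. Their main result is Theorem 4.7, which addresses what they call their ultimate goal:

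$$
\mathcal L^\mu_{\rm CE}(f)+\log\frac mK\le \mathcal L_{\rm NCE}(f)+b\sqrt{\mathcal L_\eta(f)}+\mathcal O\big(\sqrt{N/C}+m^{-1/2}\big). \tag{1}
$$

Here there are $K$ classes of size $N$ and $m$ negative samples. The number $C$ counts connected samples within a class, and $b$ is determined by the correlation of positive pairs.

Two observations shorten the proof. First, by the definition of $b$, the intra-class standard deviation equals $b$ times the root mean square distance of a positive pair. The connectivity loss controls that distance directly, so no path through the class is needed. Second, drawing one extra negative sample reduces the comparison of the two softmax denominators to a symmetry: each of $m+1$ exchangeable weights has expected share $1/(m+1)$.

The contributions are these:

- We prove (1) from the definitions, using only the inequalities of Jensen, Cauchy–Schwarz and Minkowski. The whole argument is in Appendix B.1.
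- The bound we obtain (Theorem 4.1) implies both (1) and the explicit estimate behind its $\mathcal O$-notation (Corollary 4.2). It requires no assumption that the classes are connected.

## 2. Related Work

### 2.1. Downstream Guarantees for Contrastive Learning

Saunshi et al. (2019) used Jensen's inequality to pass from samples to class means. Their analysis, like the main bounds of Bao et al. (2022), takes positive pairs to be independent given the label. Wang et al. (2022, Theorem 4.2) removed this assumption at the cost of the intra-class standard deviation and a Monte Carlo error $\mathcal O(m^{-1/2})$. Zhang et al. (2025) give that error explicitly as $e/\sqrt m$. Our split into a positive and a negative term, and our Cauchy–Schwarz step, follow these works.

The rate $1/m$ for negative sampling is already known. Whiteley (2026) bounds the error by $(e^2-1)^2/(8m)$ at unit temperature, which is slightly better than our bound for large $m$. His estimates also account for one extra summand in the denominator by a factor $1+e^2/m$, as we do. The symmetry identity is borrowed from the proof by Poole et al. (2019) that InfoNCE yields a lower bound on mutual information.

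### 2.2. Connectivity in Representation Learning

The connectivity loss originates with Hofer et al. (2019). Wang et al. (2022), Zhang et al. (2025) and SQW control intra-class variance by following paths within a class. HaoChen & Ma (2023) instead assume an inequality between alignment and variance, which Wang et al. (2026) use in downstream bounds. The identity relating these two quantities through $b$ is Eq. (50) of SQW, and we rederive it in one line.

Our contribution is to see that this identity makes the graph argument unnecessary, and that symmetry can replace the Monte Carlo estimate. We know of no earlier proof of (1) in explicit form other than that of SQW.

## 3. Topology-Aware Contrastive Learning

### 3.1. Sampling Model

An anchor is drawn uniformly from $K$ classes of $N$ anchors each. Let $y$ be its class, and let $x,x^+$ be two augmented views, which inherit the label $y$. The encoder $f$ takes normalized values in $\mathbb R^d$. We use only the following properties.

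- **(S1)** $\|f(x)\|\le1$ for every $x$.
- **(S2)** The label $y$ is uniform on $\{1,\dots,K\}$. Given $y$, the views $x$ and $x^+$ have the same law. They may be dependent.
- **(S3)** The negatives $x_1^-,\dots,x_m^-$ are i.i.d. with the law of $x$, and are independent of $(x,x^+,y)$.

This is the setting of SQW: see their Section 3.1, the hypothesis $|C_k|=N$ of their Theorem 4.7, and the label consistency required by their Lemma C.6.

### 3.2. Losses and Pair Correlation

With class means $\mu_k=\mathbb E[f(x)\mid y=k]$, the three losses are those in Eqs. (1), (6) and (13) of SQW:

$$
\begin{aligned}
\mathcal L_{\rm NCE}(f)&=\mathbb E\Big[-\log\frac{\exp(f(x)^\top f(x^+))}{\sum_{i=1}^m\exp(f(x)^\top f(x_i^-))}\Big],\\
\mathcal L_\eta(f)&=\mathbb E\big[(\eta-\|f(x)-f(x^+)\|)^2\big],\\
\mathcal L^\mu_{\rm CE}(f)&=\mathbb E\Big[-\log\frac{\exp(f(x)^\top\mu_y)}{\sum_{k=1}^K\exp(f(x)^\top\mu_k)}\Big].
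\end{aligned}
$$

The intra-class variance and the covariance of positive pairs are

$$
\operatorname{tr}\Sigma=\mathbb E\|f(x)-\mu_y\|^2,\qquad
\operatorname{tr}\Sigma_{12}=\mathbb E\big[(f(x)-\mu_y)^\top(f(x^+)-\mu_y)\big].
$$

Set $\omega=\operatorname{tr}\Sigma_{12}/\operatorname{tr}\Sigma$ and $b=1/\sqrt{2(1-\omega)}$. As in SQW, we take $\operatorname{tr}\Sigma>0$ and $\omega<1$, so that $b$ is defined.

In their framework $\eta$ lies in a connectivity interval $[\alpha,\beta]$, and $C$ counts members of a single class. We need only that $0\le\eta\le\beta$ and $1\le C\le N$.

## 4. Downstream Generalization Bounds

**Theorem 4.1.** *(Direct Generalization Bound). Under (S1)–(S3), for every $m\ge1$ and $\eta\ge0$,*

$$
\mathcal L^\mu_{\rm CE}(f)+\log\frac mK\le \mathcal L_{\rm NCE}(f)+b\sqrt{\mathcal L_\eta(f)}+\min\{b\eta,1\}+\log\frac{m+e^2}{m+1}. \tag{2}
$$

Enlarging the last two terms gives the theorem of SQW.

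**Corollary 4.2.** *(Connectivity-Dependent Generalization). If also $\eta\le\beta$ and $1\le C\le N$, then (1) holds with an absolute implied constant. Moreover,*

$$
\mathcal L^\mu_{\rm CE}(f)+\log\frac mK\le \mathcal L_{\rm NCE}(f)+b\sqrt{\mathcal L_\eta(f)}+b\beta\sqrt{2N/C+4}+\frac e{\sqrt m}. \tag{3}
$$

**Remark:** The proofs are in Appendix B. Three points describe the strength of the result.

- **Explicit constants.** Since $N/C\ge1$, statement (1) with an unspecified constant already follows from boundedness of the features (Appendix A.2). Its quantitative content is (3). This is the estimate SQW derive in their Appendix C.3, with the sampling constant of Zhang et al. (2025).
- **Class size.** The term $b\beta\sqrt{2N/C+4}$ is replaced by at most $b\eta$. This is an improvement even for a fully connected class.
- **Negative samples.** The last term of (2) is at most $(e^2-1)/(m+1)$, and it is below $e/\sqrt m$ for every $m$.

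**Limitations.** As in SQW, the coefficient $b$ depends on $f$ and can be large. Connectivity may therefore still matter through its effect on $\omega$. Theorem 4.1 shows only that no separate term in $N/C$ is needed. We do not treat the other theorems of SQW.

## 5. Conclusion

The downstream guarantee for topology-aware contrastive learning follows from a triangle inequality for the positive pair and a symmetry among the negatives. This argument removes the graph construction and the Monte Carlo lemma, and it sharpens the error term that each of them produced.

## A. Extended Discussion

The proofs in Appendix B do not depend on this appendix.

### A.1. Comparison with the Existing Proof

| Task | Proof of SQW | Appendix B.1 |
|---|---|---|
| Find intra-class neighbors | Iterative construction under a continuity assumption (their Assumption 4.2 and Theorem 4.4) | Not needed |
| Bound the mean square pair distance | Pass to anchors, split the class into near and remote points, and count hops (their Lemma C.5) | Minkowski's inequality, step (b) |
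| Compare the denominators | Quote Wang et al. (2022), whose proof needs a Monte Carlo lemma (their Lemma C.6) | Steps (c)–(e) |

### A.2. Other Readings of the Statement

**Unnormalized features.** Suppose only that $\|f\|\le R$. Both terms on the right of identity (4) below are then at most $2R^2$. Their sum is at most $4R^2\sqrt{N/C}$, so (1) holds with a constant depending only on $R$. This is true for any class prior and any nonnegative choice of $b$ and $\mathcal L_\eta$.

**The gated loss.** SQW also define a connectivity loss gated by death times (their Eq. (4)), although their proof uses the squared loss. That proof takes every view to lie within $\beta$ of its anchor in feature space. Under this premise $\|f(x)-f(x^+)\|\le2\beta$, so the equality in (5) bounds the positive term by

$$
2b\beta\le b\sqrt{L+(2N/C+4)\beta^2}\qquad\text{for every }L\ge0.
$$

This gives (3) for either loss. It also gives the intermediate estimate of SQW in which both terms lie under one square root.

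**The choice of pair.** Theorem 4.7 of SQW defines $\omega$ through positive pairs, as we do. The proof of their Lemma C.5 evaluates both $\omega$ and $\mathcal L_\eta$ on views $(x,x_1)$ of two anchors from the same class. Our proof covers this reading too. After step (a), chain (5) holds for any pair whose members both have the law of $x$ given $y$.

In the explicit form (3), the two quantities must refer to the same pair, since otherwise the inequality is false. To see this, let $u_1,\dots,u_N$ be the vertices of a regular polygon on the unit circle, with $N\ge3$. In every class, give anchor $j$ two equally likely views with features $u_j$ and $u_{j+1}$, with indices modulo $N$. Take $\eta=\beta=2\sin(\pi/N)$. Then every $\mu_k$ is zero, and positive pairs give $\mathcal L_\eta\le\beta^2$.

By Jensen's inequality and the bound $e^t\le\cosh1+t\sinh1$ on $[-1,1]$, the gap (4) is at least $1-\beta^2/2-\log\cosh1$. This exceeds $1/2$ for large $N$. Now measure $\omega$ on $(x,x_1)$, where $x_1=x^+$ with probability $1/2$ and otherwise $x_1$ is an independent view from the same class. Then $0<\omega\le1/2$ and $b\le1$. The last three terms of (3) would therefore tend to zero as $N,m\to\infty$.

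## B. Proof of Section 4

### B.1. Proof of Theorem 4.1

**Theorem B.1.** *(Recap of Theorem 4.1). Under (S1)–(S3), for every $m\ge1$ and $\eta\ge0$,*

$$
\mathcal L^\mu_{\rm CE}(f)+\log\frac mK-\mathcal L_{\rm NCE}(f)\le b\sqrt{\mathcal L_\eta(f)}+\min\{b\eta,1\}+\log\frac{m+e^2}{m+1}.
$$

*Proof.* Write $z=f(x)$, $z^+=f(x^+)$ and $D=\|z-z^+\|$. Draw one more negative sample $x_0^-$, independently of everything else, and put

$$
w_i=e^{z^\top f(x_i^-)}\quad(0\le i\le m),\qquad S=\sum_{i=1}^m w_i,\qquad A=\frac1K\sum_{k=1}^K e^{z^\top\mu_k}.
$$

By the definitions of the two losses,

$$
\mathcal L^\mu_{\rm CE}(f)+\log\frac mK-\mathcal L_{\rm NCE}(f)=\mathbb E\big[z^\top(z^+-\mu_y)\big]+\mathbb E\log\frac{mA}{S}. \tag{4}
$$

**Positive term.** Expanding $D^2=\|(z-\mu_y)-(z^+-\mu_y)\|^2$ and using (S2) gives $\mathbb E[D^2]=2(1-\omega)\operatorname{tr}\Sigma$. Hence

$$
\mathbb E\big[z^\top(z^+-\mu_y)\big]\overset{(a)}{\le}\sqrt{\operatorname{tr}\Sigma}=b\sqrt{\mathbb E[D^2]}\overset{(b)}{\le}b\sqrt{\mathcal L_\eta(f)}+b\eta. \tag{5}
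$$

(a) This is Cauchy–Schwarz, with $\|z\|\le1$ and $\mathbb E\|z^+-\mu_y\|^2=\operatorname{tr}\Sigma$.

(b) This is the triangle inequality in $L^2$, applied to $D=(D-\eta)+\eta$.

Since also $\operatorname{tr}\Sigma\le\mathbb E\|z\|^2\le1$, we may replace $b\eta$ by $\min\{b\eta,1\}$.

**Negative term.** We have

$$
\mathbb E\,\frac{mA}{S}\overset{(c)}{\le}\mathbb E\,\frac{m\,w_0}{S}\overset{(d)}{\le}(m+e^2)\,\mathbb E\,\frac{w_0}{w_0+S}\overset{(e)}{=}\frac{m+e^2}{m+1}. \tag{6}
$$

(c) Jensen's inequality within each of the $K$ equally likely classes of $x_0^-$ gives $A\le\mathbb E[w_0\mid z]$. Given $z$, the variables $w_0$ and $S$ are independent.

(d) By (S1), $w_0\le e$ and $S\ge m/e$, so $m(w_0+S)\le(m+e^2)S$.

(e) The $m+1$ ratios $w_i/(w_0+\dots+w_m)$ have the same law and sum to one.

By concavity of the logarithm, the last term of (4) is at most $\log\frac{m+e^2}{m+1}$. Adding the bounds on the two terms proves the theorem. $\square$

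### B.2. Proof of Corollary 4.2

*Proof.* Since $C\le N$ and $\eta\le\beta$, the quantity $\min\{b\eta,1\}$ is at most $\sqrt{N/C}$ and also at most $b\beta\sqrt{2N/C+4}$. For $t\ge0$ we have $\log(1+t^2)\le t$, because the left side vanishes at $0$ and has derivative at most $1$. Thus

$$
\log\frac{m+e^2}{m+1}\le\log\Big(1+\frac{e^2}{m}\Big)\le\frac e{\sqrt m}.
$$

Substituting these bounds into (2) gives (1) and (3). $\square$
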